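\documentclass[a4paper,10pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm,mathtools,enumitem}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newtheorem{assump}[thm]{Assumption}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\se}{\mathsf{e}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spr}{spr}

\title[Convergence Threshold for Iterated Heteroscedastic Regression]{A Convergence Threshold for Iterated Heteroscedastic Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the scheme that alternates weighted least squares for $p$ mean parameters with a regression of log-squared residuals for $q$ variance parameters. We show that its convergence undergoes a phase transition at $pq\approx n$. Below the threshold it converges with probability at least $1-n^{o(1)}\sqrt{pq/n}$ for general designs, and this rate is sharp in fixed dimension. Above the threshold, for independent Gaussian designs, every fixed point whose fitted values are within a bounded distance of the truth is unstable with overwhelming probability. From almost every ridge start, the scheme then converges to none of them. Yet a single reweighting matches the known-variance estimator up to $p+q=n^{1-a}$, for any $a>0$.
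\end{abstract}

\maketitle

\section{Introduction}\label{sec1}
Suppose that $n$ responses are generated by
\begin{equation}\label{model}
Y_i=X_i^T\alpha_0+e^{\frac12Z_i^T\beta_0}\epsilon_i,\qquad i=1,\dots,n,
\end{equation}
with covariates $X_i\in\R^p$ and $Z_i\in\R^q$ whose dimensions may grow with $n$. Harvey (1976) \cite{Harvey} fitted \eqref{model} by regressing the logarithms of the squared residuals on $Z$. Weighting by the inverses of the fitted variances then gives the textbook form of feasible generalized least squares; see Ding (2024) \cite[Section 19.3.1]{Ding}.

Ho and Masuda (2024) \cite{HM} repeat these two steps, with the adaptive ridge penalties of Frommlet and Nuel (2016) \cite{FN}, and describe the $k$th iterate for fixed $k$, $p$ and $q$. They examine the limit $k\to\infty$, the analogue of the estimator of Dai et al.\ (2018) \cite{Dai}, only numerically. They find that it is often worse than the tenth iterate, suspect that it sometimes diverges, and ask about high dimensions. This raises a basic question about the coupling of the two regressions: when does it have a limit?

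Earlier work suggests a reassuring answer. Oberhofer and Kmenta (1974) \cite{OK} treat alternating schemes that increase a likelihood. Jiang et al.\ (2007) \cite{JLW} prove, in fixed dimension, that iterated estimating equations with moment estimates of the covariance converge linearly with probability tending to one. Finitely many cycles were studied by Carroll et al.\ (1988) \cite{CWR} and Chen and Shao (1993) \cite{CS}, and in high dimensions by Sharpnack and Kolar (2014) \cite{SK} and Baby et al.\ (2023) \cite{Baby}. None of these results settles the question, because the two steps here do not optimize a common criterion and the logarithm is singular. The sensitivity to small residuals is well known; see Davidian and Carroll (1987) \cite{DC} and Romano and Wolf (2017) \cite{RW}. To our knowledge, its effect on the iteration has not been determined.

We determine it for the recursion of \cite{HM} without the adaptive penalties. The governing quantity is
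\[
m:=pq/n.
\]
If $m$ is polynomially small, the scheme converges except with probability at most $n^{o(1)}\sqrt m$. For independent Gaussian designs we prove two converses. With $p$ and $q$ fixed, the scheme fails to converge near the truth with probability at least $cn^{-1/2}$. Once $m$ exceeds a power of $\log n$, it fails with overwhelming probability. For $p=q$ the transition thus occurs at about $\sqrt n$ covariates, although one reweighting remains as good as knowing the variances until $p$ and $q$ are nearly of order $n$.

The transition is of the kind that May (1972) \cite{May} described for large random systems. Fyodorov and Khoruzhenko (2016) \cite{FK} and Ipsen and Forrester (2018) \cite{IF} counted the fixed points of Gaussian random fields by the Kac--Rice formula. Ben Arous et al.\ (2021) \cite{BFK} found a phase in which all of them are unstable, and we borrow their first moment strategy. Their Jacobians belong to a classical ensemble. Ours have heavy-tailed rows and depend on the fixed point, and the count must be accurate to a factor $e^{o(m)}$ although it involves factors of size $e^{\Theta(p)}$.

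Section \ref{sec2} sets up the iteration. Section \ref{sec3} states the convergence result (Theorem \ref{thm1}), the two converses (Theorems \ref{thm2} and \ref{thm3}) and the result for one reweighting (Theorem \ref{thm4}). Section \ref{sec4} lists what remains open, and the Appendices contain the proofs.

\section{Constructing the Iterated Estimators}\label{sec2}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm and $\spr$ for the spectral radius. Functions act on vectors entrywise. The constants $c,C>0$ do not depend on $n$, and $n$ is always large. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(n^{-D})$ for every $D$. We write $U\prec V$, or $U=O_\prec(V)$, if $|U|\le n^\delta V$ w.o.p.\ for every $\delta>0$.

Let $X$ and $Z$ be the design matrices, $Z^*=(Z,\one)$, $\sigma_i=e^{Z_i^T\beta_0/2}$, $\xi_i=\sigma_i\epsilon_i$ and $L(r)=\log r^2$. The two regressions are
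\begin{align*}
\sA(\beta)&=\big(X^T\diag(e^{-Z\beta})X\big)^{-1}X^T\diag(e^{-Z\beta})Y,\\
\sB^*(\alpha)&=(Z^{*T}Z^*)^{-1}Z^{*T}L(Y-X\alpha).
\end{align*}
Dropping the star from $\beta^*$ or $\sB^*$ removes the intercept. For a diagonal tuning matrix $\Psi_n\succeq0$, the iteration is
\begin{equation}\label{iter}
\tilde\alpha^{(0)}=(X^TX+\Psi_n)^{-1}X^TY,\qquad
\tilde\beta^{*(k)}=\sB^*(\tilde\alpha^{(k)}),\qquad
\tilde\alpha^{(k+1)}=\sA(\tilde\beta^{(k)}).
\end{equation}
This is the scheme of \cite{HM} with its other three tuning matrices equal to zero.

Let $P$ be the orthogonal projection onto the span of the centred columns of $Z$. A residual vector $r=Y-X\alpha$ determines
\[
R=\diag(r),\qquad \ell=PL(r),\qquad W=\diag(e^{-\ell}),\qquad H=X(X^TWX)^{-1}X^TW.
\]
Thus $\ell$ is the vector of centred fitted log-variances, and its target is $\ell_0=PL(\sigma)$. One cycle is the map $\Phi=\sA\circ\sB$. It produces the residuals $r^+=(I-H)\xi$. Since
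\begin{equation}\label{dH}
dH=-H\diag(d\ell)(I-H),\qquad dr^+=H\diag(r^+)\,d\ell,
\end{equation}
its Jacobian is
\begin{equation}\label{jac}
\Phi'(\alpha)=2(X^TWX)^{-1}X^TW\diag(r^+)PR^{-1}X.
\end{equation}

A \emph{fixed point} is a pair $(\alpha,\sB(\alpha))$ with no zero residual and $\Phi(\alpha)=\alpha$. It is \emph{stable} if $\spr\Phi'(\alpha)\le1$, and \emph{unstable} otherwise. With $\bar Z=n^{-1}\sum_iZ_i$, put
\[
\Theta_K=\Big\{(\alpha,\beta):\ \max_i|X_i^T(\alpha-\alpha_0)|\le K,\ \ \max_i|(Z_i-\bar Z)^T(\beta-\beta_0)|\le K\Big\}.
\]
In growing dimension, this set plays the role of the bounded parameter space of \cite{HM}. We say that the iteration \emph{converges in} $\Theta_K$ if $(\tilde\alpha^{(k)},\tilde\beta^{*(k)})$ is defined for all $k$ and has a finite limit with $(\alpha,\beta)\in\Theta_K$.

\begin{rem}\label{remfp}
Every finite limit is a fixed point. Indeed, $\one^TZ^*\tilde\beta^{*(k)}$ is the sum of the log-squared residuals, so no residual can tend to zero.
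\end{rem}

\section{Main results}\label{sec3}
\subsection{Assumptions}
\begin{assump}\label{A1}
The errors $\epsilon_i$ are i.i.d., with a fixed bounded symmetric density $f$ and finite moments of all orders.
\end{assump}

\begin{assump}\label{A2}
The matrices $X$ and $Z^*$ are nonrandom and have full column rank. Uniformly in $i\ne j$,
\[
\sigma_i^{\pm1}\prec1,\qquad X_i^T(X^TX)^{-1}X_i\prec\frac pn,\qquad P_{ii}\prec\frac qn,\qquad |P_{ij}|\prec\frac{\sqrt q}n.
\]
\end{assump}

\begin{assump}\label{A3}
The variables $X_i\sim N(0,\Sigma_X)$, $Z_i\sim N(0,\Sigma_Z)$ and $\epsilon_i$ are all independent. The covariance matrices are nonsingular and $\beta_0^T\Sigma_Z\beta_0\le C$. The density $f$ is positive, and for each $x>0$ the function $\log f$ is Lipschitz on $[-x,x]$ with constant $C(1+x)^C$.
\end{assump}

Normal, Laplace and logistic errors satisfy the conditions on $f$. Assumption \ref{A2} allows $X=Z$, and for fixed $p,q$ it follows from the design conditions of \cite{HM}. By Gaussian concentration, it holds w.o.p.\ under Assumption \ref{A3} when $p+q=o(n)$. Below, $a\in(0,1)$ and $K>0$ are arbitrary constants, and $\nu:=(p+q)/n$.

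\subsection{Convergence below the threshold}
\begin{thm}\label{thm1}
Under Assumptions \ref{A1} and \ref{A2}, let $pq\le n^{1-a}$ and $\alpha_0^T\Psi_n\alpha_0\le1$. For every $\delta>0$ there is $c>0$ such that, with probability at least
\[
1-n^{\delta}\sqrt{pq/n},
\]
the iteration converges in $\Theta_{n^{-c}}$, and $\|X(\tilde\alpha^{(k)}-\tilde\alpha^{(\infty)})\|_\infty\le4n^{-ck}$ for all $k$.
\end{thm}

No condition on the law of the fitted residuals is assumed. The anti-concentration that is needed is proved along the way.

\subsection{Absence of stable fixed points}
Our main result is the following.

\begin{thm}\label{thm2}
Under Assumptions \ref{A1} and \ref{A3}, let
\[
pq\ge n(\log n)^{200}\qquad\text{and}\qquad p+q\le n^{1-a}.
\]
Then w.o.p.\ there is no stable fixed point in $\Theta_K$. Consequently, for Lebesgue-almost every diagonal $\Psi_n\succeq0$, the probability that the iteration converges in $\Theta_K$ is $O(n^{-D})$ for every $D$.
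\end{thm}

We have not optimized the power of the logarithm. To combine the two theorems, take Gaussian designs with $p\asymp n^x$ and $q\asymp n^y$, where $x,y\in[0,1)$, and almost any $\Psi_n$ with $\alpha_0^T\Psi_n\alpha_0\le1$. Then
\[
\Pb[\text{the iteration converges in }\Theta_K]\longrightarrow
\begin{cases}1,&x+y<1,\\0,&x+y>1.\end{cases}
\]

\begin{rem}
Informally, the squared spectral radius at a fixed point behaves like $m\sum_i(nr_i)^{-2}$. Residuals near zero are spaced about $1/n$ apart, so stability requires a hole in which about $m$ of them are missing. Such a hole has probability $e^{-cm}$. The work is to show that this remains true after summing over all fixed points.
\end{rem}

In fixed dimension, the failure probability in Theorem \ref{thm1} has the correct exponent.

\begin{thm}\label{thm3}
Under Assumptions \ref{A1} and \ref{A3}, let $p$, $q$, $\beta_0$ and $\Sigma_Z$ be fixed. With probability at least $cn^{-1/2}$ there is no stable fixed point in $\Theta_K$. Hence, for almost every $\Psi_n$ with $\alpha_0^T\Psi_n\alpha_0\le1$, the iteration fails to converge in $\Theta_K$ with probability $n^{-1/2+o(1)}$.
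\end{thm}

Here one small residual is responsible. After rescaling it follows the logarithmic map $x\mapsto\chi+\log|x|$ studied by Kawabe and Kondo (1991) \cite{KK}, which has no stable fixed point for $|\chi|<1$.

\subsection{Stopping after one reweighting}
The failure in Theorem \ref{thm2} is not caused by a lack of information or by a poor start.

\begin{thm}\label{thm4}
Under Assumptions \ref{A1} and \ref{A3}, let $p+q\le n^{1-a}$ and $\alpha_0^T\Psi_n\alpha_0\le1$. For every $\delta>0$, with probability tending to one, $(\tilde\alpha^{(0)},\tilde\beta^{(0)})\in\Theta_{n^\delta\sqrt\nu}$ and
\[
\big\|\Sigma_X^{1/2}\big(\tilde\alpha^{(1)}-\sA(\beta_0)\big)\big\|\le n^\delta\sqrt\nu\,\sqrt{p/n}.
\]
\end{thm}

The known-variance estimator $\sA(\beta_0)$ has error of order $\sqrt{p/n}$, so this difference is negligible.

\section{Discussion and Concluding Remarks}\label{sec4}
Theorems \ref{thm2} and \ref{thm4} give a rigorous reason to keep the number of iterations finite. Throughout the range of Theorem \ref{thm2}, the first iterate matches the known-variance estimator, while the iteration has no limit near the truth.

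Several questions are left open. We do not treat nonzero adaptive penalties; we expect the numbers of selected variables to replace $p$ and $q$ there. The converses use independent Gaussian designs, and the case $X=Z$ has an extra symmetry that may change the picture above the threshold. We do not exclude limits whose fitted values are unboundedly far from the truth, nor do we describe the orbits that fail to converge. Finally, it would be useful to know the smallest truncation of the logarithm, in the sense of \cite{RW}, that restores convergence.

\appendix
\section{Proof of Theorem \ref{thm1}}\label{secA}
Fix $\delta\in(0,a/4)$. We prove the theorem with $2\delta$ in place of $\delta$. Put
\[
\kappa=\sqrt m/n,\qquad B=n^{-\delta}/\kappa\in[n,n^{3/2}],\qquad S(r)=\sum_i|r_i|^{-1}.
\]
Since $|\log x-\log y|\le|x-y|/\min(x,y)$ for $x,y>0$, we have, whatever the signs of the entries,
\begin{equation}\label{loglip}
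\|L(r)-L(r')\|_1\le2\|r-r'\|_\infty\big(S(r)+S(r')\big).
\end{equation}
Suppose that an event $\mathcal A$ and a random vector $r$ satisfy $\Pb[\mathcal A,|r_i|\le t]\le n^{o(1)}t$ for all $i$ and $t$. Markov's inequality for $\sum_i\min(b,|r_i|^{-1})$ then gives
\begin{equation}\label{Sbound}
\Pb[\mathcal A,\ S(r)>b]\le n^{1+o(1)}/b,\qquad1\le b\le n^2.
\end{equation}

Let $\bar\ell=PL(\xi)$. As $P\one=0$ and $\log\epsilon_1^2$ has all moments, Rosenthal's inequality gives $\|\bar\ell-\ell_0\|_\infty\prec\sqrt{q/n}$. Define the convex set
\[
\mathcal L(\xi)=\big\{\bar\ell+P\Delta:\ \|\Delta\|_1\le n^{1-\delta/2}/\sqrt q,\ \ \|\Delta\|_\infty\le6\log n\big\}.
\]
By Assumption \ref{A2}, its elements are within $n^{-\delta/3}$ of $\bar\ell$ in the supremum norm. For any $\ell\in\R^n$, let $H_\ell$ be the corresponding matrix $H$, and put $r(\ell)=(I-H_\ell)\xi$ and $T(\ell)=H_\ell\diag(r(\ell))P$.

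\begin{lem}\label{lemA}
Uniformly over $\ell\in\mathcal L(\xi)$, we have $\|H_\ell\xi\|_\infty\prec\sqrt{p/n}$ and $\max_{i,j}|T_{ij}(\ell)|\prec\kappa$.
\end{lem}

\begin{proof}
Suppose that $\|\ell-\ell_0\|_\infty\le1$. Then $W^{1/2}HW^{-1/2}$ is an orthogonal projection with diagonal $O_\prec(p/n)$. So $\|H\|\prec1$, the rows and columns of $H$ have norm $O_\prec(\sqrt{p/n})$, and its entries are $O_\prec(p/n)$. By \eqref{dH}, the same bounds hold for $dH$ when $\|d\ell\|_\infty\le1$. Let $P_j$ be the $j$th column of $P$. Each row of $H\diag(P_j)$, and of $dH\diag(P_j)$, has norm
\begin{equation}\label{rowb}
O_\prec\Big(\sqrt{\frac pn}\,\frac{\sqrt q}n+\frac pn\,\frac qn\Big)=O_\prec(\kappa).
\end{equation}
Now $T_{ij}(\ell)=(H\diag(P_j)(I-H)\xi)_i$ is a linear form in $\xi$. Its coefficient vector has norm $O_\prec(\kappa)$ and is $O_\prec(\kappa)$-Lipschitz in $\ell$ for the supremum norm. The same holds for $(H\xi)_i$, with $\sqrt{p/n}$ in place of $\kappa$.

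Split $P=P^o+P^d$ into its off-diagonal and diagonal parts. The points $\bar\ell+P^o\Delta$ lie in a translate of the absolutely convex hull of $n$ vectors in $[-\frac14,\frac14]^n$. By Maurey's sampling argument, this hull has an $\varepsilon$-net in the supremum norm of log-cardinality at most $C\varepsilon^{-2}\log^2n$. Condition on $|\xi|$. This fixes $\bar\ell$ and leaves independent symmetric signs. Apply Dudley's chaining bound \cite[Chapter 8]{Ver} down to $\varepsilon=1/n$, and the Cauchy--Schwarz inequality below that scale. This proves both claims at all points $\bar\ell+P^o\Delta$.

It remains to move from such a point along $v=P^d\Delta$, for which $\|v\|_1\prec\sqrt q$ and $\|v\|_\infty\prec q/n$. With $V=\diag(v)$, the derivatives along this segment are
\[
\dot r=HRv,\qquad \dot T=-HVRP+HVT+H\diag(\dot r)P.
\]
We get $\|\dot r\|_\infty\prec\sqrt m\sqrt{p/n}\,\|r\|_\infty$, so the first claim follows from Gronwall's inequality. In particular $\|r\|_\infty\prec1$ and $\|\dot r\|\prec\sqrt m$. The three terms of $\dot T$ have entries $O_\prec(m/n)$, $O_\prec(m)\max_{i,j}|T_{ij}|$ and, by \eqref{rowb}, $O_\prec(\kappa\sqrt m)$. Since $m/n\le\kappa$, Gronwall's inequality gives the second claim.
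\end{proof}

Write $r^{(k)}=Y-X\tilde\alpha^{(k)}$ and $\ell^{(k)}=PL(r^{(k)})$. We have
\begin{equation}\label{init}
\|r^{(0)}-\xi\|_\infty=\|X(X^TX+\Psi_n)^{-1}(\Psi_n\alpha_0-X^T\xi)\|_\infty\prec\sqrt{p/n},
\end{equation}
by the Cauchy--Schwarz inequality for the first term and Rosenthal's inequality for the second. Let $\mathcal E$ be the set of $\xi$ for which
\begin{itemize}
\item the bounds in Lemma \ref{lemA} and \eqref{init} hold with the factor $n^{\delta/4}$;
\item $\|\xi\|_\infty\le n$, $\|\bar\ell-\ell_0\|_\infty\le n^{-\delta}$ and $S(\xi)\le B$.
\end{itemize}
By \eqref{Sbound}, $\Pb[\mathcal E^c]\le n^{1+o(1)}/B$.

\emph{Contraction.} Let $\xi\in\mathcal E$. Suppose that $S(r^{(k)})\le2B$ and $\|r^{(k)}-\xi\|_\infty\le n^{\delta/4}\sqrt{p/n}$. By \eqref{loglip},
\begin{equation}\label{slack}
\|L(r^{(k)})-L(\xi)\|_1\le6n^{1-3\delta/4}/\sqrt q.
\end{equation}
All entries of $|r^{(k)}|$ and $|\xi|$ lie in $[1/(2B),2n]$, so $\ell^{(k)}\in\mathcal L(\xi)$. Hence $\|r^{(k+1)}-\xi\|_\infty\le n^{\delta/4}\sqrt{p/n}$ as well. If $PL(r)$ and $PL(r')$ both lie in $\mathcal L(\xi)$, then \eqref{dH} and \eqref{loglip} give
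\begin{equation}\label{contr}
\|r(PL(r))-r(PL(r'))\|_\infty\le2n^{\delta/4}\kappa\,\big(S(r)+S(r')\big)\|r-r'\|_\infty.
\end{equation}
By induction,
\begin{equation}\label{incr}
\|r^{(k+1)}-r^{(k)}\|_\infty\le2n^{-k\delta/2}\quad\text{provided that } S(r^{(l)})\le2B\text{ for all }l\le k.
\end{equation}

\emph{Anti-concentration.} Let $\mathcal E_k$ be the set of $\xi\in\mathcal E$ with $S(r^{(l)})\le B$ for all $l<k$. Take $\xi,\xi'\in\mathcal E_k$ that differ only in coordinate $i$, by an amount $x$. Mark the iterates for $\xi'$ with primes. Since $\|L(\xi)-L(\xi')\|_1\le6\log n$, the bound \eqref{slack} for $\xi'$ shows that $\ell'^{(l)}\in\mathcal L(\xi)$ for $l<k$.

Put $d_l=\|(r'^{(l)}-r^{(l)})-(\xi'-\xi)\|_\infty$. The entries of all hat matrices involved are $o(1)$. Thus $d_0=o(|x|)$, and \eqref{contr} gives
\[
d_{l+1}\le o(|x|)+4n^{-3\delta/4}(|x|+d_l),\qquad l<k.
\]
Therefore $|r_i'^{(k)}-r_i^{(k)}|\ge|x|/2$. With the other coordinates fixed, the values of $\xi_i$ for which $\xi\in\mathcal E_k$ and $|r_i^{(k)}|\le t$ thus form a set of diameter at most $4t$. So \eqref{Sbound} applies, and $\Pb[\mathcal E_k\setminus\mathcal E_{k+1}]\le n^{1+o(1)}/B$.

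\emph{Conclusion.} Let $k_0=\lceil8/\delta\rceil$. The event $\mathcal E_{k_0+1}$ has probability at least $1-n^{2\delta}\sqrt m$. On it, \eqref{incr} and induction show that for all $k\ge k_0$,
\[
\|r^{(k)}-r^{(k_0)}\|_\infty\le4n^{-4}\le1/(2B),\qquad S(r^{(k)})\le2S(r^{(k_0)})\le2B.
\]
So $r^{(k)}$ converges at the stated rate to a vector without zero entries, and the limit lies in $\Theta_{n^{-\delta/4}}$. This proves the theorem. For later use, \eqref{Sbound} also gives
\begin{equation}\label{Slimit}
\Pb\big[S(r^{(\infty)})\le n^{1+\delta'}\big]\to1\qquad\text{for every }\delta'>0.
\end{equation}

\section{Proof of Theorem \ref{thm2}}\label{secB}
\subsection{Unstable fixed points are avoided}
Together with Remark \ref{remfp}, the next lemma reduces Theorems \ref{thm2} and \ref{thm3} to their first assertions. The argument follows Lee et al.\ (2019) \cite{Lee}, except that our map need not be invertible.

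\begin{lem}\label{lemavoid}
For almost every diagonal $\Psi_n\succeq0$, the iteration converges to an unstable fixed point with probability zero.
\end{lem}

\begin{proof}
Let $F=\sA\circ\sB$ if $p\le q$, and $F=\sB\circ\sA$ if $p>q$. At corresponding fixed points, the Jacobians of these two maps have the same nonzero eigenvalues. We claim that, almost surely, $F'$ is nonsingular almost everywhere.

For $p\le q$, fix $\alpha$. The determinant of \eqref{jac} is analytic in $(X,Z,r)$ on each sign pattern of $r$, and it is unchanged when $(X_i,r_i)$ changes sign. If $r=\one$, $Z$ is centred and $X$ consists of $p$ columns of $Z$, then $F'=2I$.

For $p>q$, the determinant of $F'(\beta)$ is a ratio of analytic functions of $(\beta,X,Z,Y)$. If $\beta=0$, $Y=\one$, $X$ is centred and $Z$ consists of $q$ columns of $X$, then $F'=2I$. In this example $\sB'(0)$ has rank $q$. The claim follows, and for $p>q$ the map $\sB$ is also a submersion almost everywhere. Preimages of null sets under these maps are therefore null.

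At an unstable fixed point, split the space into the invariant subspace $E^u$ of the eigenvalues of modulus greater than one, and its invariant complement. In adapted norms and on a small ball, $F$ preserves and expands the cone of differences whose $E^u$ component dominates. So the points whose orbits stay in the ball meet each translate of $E^u$ at most once, and they form a null set. Countably many such balls cover the unstable fixed points. Hence the starting values $\alpha$ that lead to one of them form a null set.

Finally, almost surely all $\tilde\alpha_j^{(0)}$ are nonzero. On this set, $\Psi_n\mapsto\tilde\alpha^{(0)}$ has the smooth inverse $(\Psi_n)_{jj}=(X^T(Y-X\alpha))_j/\alpha_j$. Fubini's theorem completes the proof.
\end{proof}

\subsection{Regular fixed points}
Stability and $\Theta_K$ are invariant under linear changes of coordinates. We therefore take $\Sigma_X=I$, $\Sigma_Z=I$, and $\beta_0$ parallel to the first axis. Let $\zeta$ be the first column of $Z$, which determines $\sigma$ and $\ell_0$. W.o.p.,
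\begin{equation}\label{zeta}
\|\zeta\|_\infty\le(\log n)^{2/3},\quad|\one^T\zeta|\le n,\quad\sum_i\sigma_i^{-2}\le Cn,\quad\#\{i:|\zeta_i|\le1\}\ge n/2.
\end{equation}
We condition on such a $\zeta$ for the rest of this appendix. Put
\[
\eta=(\log n)^{-4},\qquad d=\min(p,q),\qquad\phi=Wr,\qquad M=R^{-1}HR.
\]
The matrix $M$ is idempotent of rank $p$. If $Q$ is the orthogonal projection onto its row space, then $MQ=M$ and $QM=Q$. By \eqref{jac}, at a fixed point $\Phi'$ has the same nonzero eigenvalues as $2MP$, which has rank at most $d$.

For a symmetric matrix $G$, write $G=(1\pm\eta)x$ if its eigenvalues lie in $[(1-\eta)x,(1+\eta)x]$. With $u=\alpha-\alpha_0$, call $(u,r,X,\ell)$ \emph{regular} if
\begin{gather*}
\|u\|\le1,\qquad\|r+Xu\|_\infty\le n,\qquad\|\ell-\ell_0\|_\infty\le K,\qquad\tr W,\ \|\phi\|^2\in[cn,Cn],\\
X^TWX=(1\pm\eta)\tr W,\qquad X^TW^2R^2X=(1\pm\eta)\|\phi\|^2.
\end{gather*}
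This subsection and the next use only the condition $\nu\le n^{-a}$ on the dimensions.

\begin{lem}\label{lemreg}
W.o.p., every fixed point in $\Theta_K$ is regular and satisfies $\|QP\|\le\eta$.
\end{lem}

\begin{proof}
Condition on $(Z,\xi)$, and let $\Xi=\diag(\xi)$. The admissible $\ell$ lie in a ball of the supremum norm in a $q$-dimensional space. This ball has an $n^{-3}$-net of size $n^{Cq}$. On it $W_{ii}\asymp\sigma_i^{-2}$, so w.o.p.\ the matrices $D=W$ and $D=W^2\Xi^2$ have entries $O_\prec(1)$ and trace of order $n$. The standard bounds for Gaussian matrices \cite[Chapter 4]{Ver} and a union bound give, uniformly in $\ell$,
\[
\|X^TDX-(\tr D)I\|+\|X^TW\xi\|\prec n\sqrt\nu,\qquad\|X^TW\Xi P\|\prec\sqrt{n\nu}.
\]
They also give, w.o.p.\ and for all sets $I$ of rows,
\begin{equation}\label{rip}
\|X_I\|\le\sqrt p+\sqrt{|I|}\log n.
\end{equation}

At a fixed point, $u=(X^TWX)^{-1}X^TW\xi$, so $\|u\|\prec\sqrt\nu$. Hence only $O_\prec(n\nu^{1/3})$ indices have $|X_i^Tu|>\nu^{1/3}$, and all have $|X_i^Tu|\le K$. By \eqref{rip}, every diagonal $D$ with $|D_{ii}|\prec|X_i^Tu|$ satisfies $\|X^TDX\|+|\tr D|\prec n\nu^{1/3}$. Taking $D=W^2(R^2-\Xi^2)$ completes the proof of regularity. Taking $D=W^2(R-\Xi)^2$ gives
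\[
\|QP\|=\|(X^TW^2R^2X)^{-1/2}X^TWRP\|\prec\nu^{1/6}.\qedhere
\]
\end{proof}

\subsection{Counting fixed points}
The point $\alpha_0+u$ is fixed exactly when $r=\xi-Xu$ satisfies $X^T\phi=0$. There, the derivative of $X^T\phi$ in $u$ is $-X^TWX(I-\Phi')$.

Let $f_\xi$ be the density of $\xi$. Under $\E^\phi$, let the columns of $X$ be independent standard Gaussian vectors in $\phi^\perp$. Define a measure $\mu$ on quadruples $(u,r,X,Z)$ by
\[
\int h\,d\mu=\int_{\R^p}\!\int_{\R^n}\E_Z\Big[(2\pi\|\phi\|^2)^{-p/2}\,\E^\phi\big[h\,f_\xi(r+Xu)\det(X^TWX)\big]\Big]\,dr\,du.
\]
For every measurable $h\ge0$ we have the Kac--Rice formula
\begin{equation}\label{KR}
\E\sum_{\text{fixed points}}h=\int h\,|\det(I-2MP)|\,d\mu.
\end{equation}
Indeed, for fixed $Z$ and $r$, the map $X\mapsto X^T\phi$ is linear and onto, with normal Jacobian $\|\phi\|^p$. So $\{(u,r,X):X^T\phi=0\}$ is a manifold of dimension $np+n$. Formula \eqref{KR} is the area formula for its map $(u,r,X)\mapsto(X,r+Xu)$ to the data; see \cite[Section 13.2]{BCSS}. Maillard et al.\ (2020) \cite{MBB} use such a formula for critical points of empirical risks.

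The density of $\mu$ involves $Z$ only through $\ell=PL(r)$. So the conditional law of $P$ under $\mu$, given $(u,r,X,\ell)$, is its ordinary conditional law given $PL(r)=\ell$. By rotation invariance, for $q\ge2$ this law is that of
\begin{equation}\label{condP}
P=P_1+OO^T.
\end{equation}
Here $P_1$ is the fixed rank two projection onto the span of $\ell$ and the centred $\zeta$. The matrix $O$ is a uniform orthonormal $(q-2)$-frame in the $(n-4)$-dimensional space $E=\{\one,\zeta,L(r),\ell\}^\perp$. We write $\E_O$ and $\Pb_O$ for this conditional law. For $q=1$, the projection $P$ is nonrandom.

The next lemma compares $\mu$ with a product measure. Its change of variables is suggested by the leave-one-out residuals of El Karoui et al.\ (2013) \cite{EK}. We write $\se_k$ for the $k$th elementary symmetric polynomial of a vector, or of the eigenvalues of a matrix.

\begin{lem}\label{lemplant}
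Suppose that $h\ge0$ vanishes off the regular set. Suppose also that $h\le h^*(s)$ whenever $|s_i|/2\le|r_i|\le|s_i|$ for all $i$, where $h^*\ge0$. If $g'\sim N(0,I_n)$ is independent of $\xi$, then
\[
\int h\,d\mu\le n^Ce^{2m(1+C\eta)}\sup_{0<t\le1}\E\,h^*(\xi+tg').
\]
\end{lem}

\begin{proof}
Use polar coordinates with $t=\|u\|\le1$, and put $g=Xu/t$. Round $\|\phi\|$ up to a multiple $b$ of $1/n$. There are at most $n^2$ values of $b$, so we may fix one. Put
\[
\gamma=t\sqrt p/b,\qquad x=\gamma\|\phi\|/t\in[(1-1/n)\sqrt p,\sqrt p],\qquad s=r+\gamma\phi.
\]
With $w_i=W_{ii}$, regularity gives $\gamma w_i\le n^{o(1)}\sqrt{p/n}\le\eta$. Since $s_i=(1+\gamma w_i)r_i$, we have $h\le h^*(s)$.

\emph{The noise.} The density of $\xi+tg'$ at $s$ is
\[
f_t(s)=\int_\R\frac{e^{-z^2/2}}{\sqrt{2\pi}}\,\E^\phi f_\xi\big(r+tg+t(x+z)\phi/\|\phi\|\big)\,dz.
\]
Restrict the integral to $0\le x+z\le n^{-C}$ and use the Lipschitz bound on $\log f$. This gives
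\[
\E^\phi\big[f_\xi(r+tg);\ \|r+tg\|_\infty\le n\big]\le n^Ce^{x^2/2}f_t(s).
\]

\emph{The determinant.} Let $\tilde X$ be the restriction of $X$ to $u^\perp$, which is independent of $g$. On the regular set, $\det(X^TWX)\le Cn\det(\tilde X^TW\tilde X)$. Put $\theta=2(1+3\eta)q/n$ and $v_i=\gamma w_i/(1+\gamma w_i)$. The Cauchy--Binet formula and eigenvalue interlacing give
\[
\E^\phi\det(\tilde X^TW\tilde X)\le(p-1)!\,\se_{p-1}(w)\le\frac{(p-1)!}{((1-\theta)\gamma)^{p-1}}\prod_i(1+\gamma w_i)(1-\theta v_i),
\]
because $(1+\gamma w_i)(1-\theta v_i)=1+(1-\theta)\gamma w_i$.

\emph{The change of variables.} The map $r\mapsto s$ preserves signs. In logarithmic coordinates it is $L\mapsto L+2\log(1+\gamma e^{-PL})$, with derivative $I-2VP$, where $V=\diag(v)$. The set $\{L:\max_i\gamma w_i\le\eta\}$ is convex, and $\|2VP\|\le2\eta$ on it. So the map is injective there, and
\[
\det(\partial s/\partial r)=\det(I-2VP)\prod_i(1+\gamma w_i).
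\]
We have $\det(I-2VP)\ge\exp(-2(1+3\eta)\tr VP)$, and \eqref{condP} gives $\E_O\tr VP\le2\eta+(q/n)\tr V$. By Jensen's inequality,
\[
\prod_i(1+\gamma w_i)(1-\theta v_i)\le2\,\E_O\det(\partial s/\partial r).
\]
Insert this bound and integrate over $r$ for fixed $Z$. The result is at most $\int h^*f_t\,ds$ times
\[
n^C\,\frac{2\pi^{p/2}}{\Gamma(p/2)}\,(2\pi)^{-p/2}\,(p-1)!\,\max_x\big(x^{1-p}e^{x^2/2}\big)\,(1-\theta)^{-p}.
\]
By Stirling's formula this is at most $n^C(1-\theta)^{-p}\le n^Ce^{2m(1+C\eta)}$. Finally integrate over $t\in(0,1]$.
\end{proof}

\subsection{A lower tail bound for the spectral radius}
Let $\|G\|_{[k]}$ be the Frobenius distance from $G$ to the matrices of rank at most $k$. Its square is the sum of the squared singular values of $G$ after the $k$ largest. We use the following fact twice:
\begin{equation}\label{cap}
\begin{gathered}
\text{if } y_1\ge y_2\ge\dots\ge0\text{ and }\textstyle\sum_{i>k}y_i\ge\rho,\\
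\text{then }\textstyle\sum_ix_i=\rho\text{ for some }0\le x_i\le\min(y_i,\rho/k).
\end{gathered}
\end{equation}
To see this, use the first $k$ indices if $y_k\ge\rho/k$, and the others if not.

\begin{lem}\label{lemspr}
Let $N$ be a nonrandom $n\times n$ matrix of rank at most $d=o(n)$. Let $Q'$ be the orthogonal projection onto a subspace $E'$ of dimension at least $n/2$. Let $U$ be Haar orthogonal on $E'$ and the identity on its complement. If $\eta k\ge20\log n$ and $\|Q'NQ'\|_{[3k]}^2\ge(1+4\eta)n$, then
\[
\Pb[\spr(NU)\le1]\le e^{-\eta^2k^2/8}+e^{-cn}.
\]
\end{lem}

\begin{proof}
Choose orthonormal $o_1,\dots,o_d\in E'$ whose span contains the row space of $NQ'$, with $o_1$ a top right singular vector of $Q'NQ'$. Put $u_l=U^To_l$. Then
\[
NU=J+y_1u_1^T,\qquad y_1=No_1,\qquad J=N(I-Q')+N(Q'-o_1o_1^T)U,
\]
and $J$ depends only on $u_2,\dots,u_d$. Let $y_{j+1}=Jy_j$. Apply the Gram--Schmidt process to $Q'y_1,\dots,Q'y_k$, obtaining unit vectors $v_j$ and lengths $\Delta_j$. Note that $\Delta_1\ge1$.

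\emph{Step 1: the lengths grow geometrically.} Condition on $Uv_1,\dots,Uv_{j-1}$. This determines $y_1,\dots,y_j$, and leaves $\omega=Uv_j$ uniform on the unit sphere of a subspace of $E'$ of codimension $j-1$. Moreover,
\[
\Delta_{j+1}/\Delta_j=\|z_j+N_j\omega\|.
\]
Here $z_j$ is determined by the conditioning. The matrix $N_j$ is $Q'N(Q'-o_1o_1^T)$, projected off $v_1,\dots,v_j$ on the left and off $Uv_1,\dots,Uv_{j-1}$ on the right. It differs from $Q'NQ'$ by rank at most $2k$, so $\|N_j\|_{[k]}^2\ge(1+4\eta)n$.

Take an even integer $h\in[\eta k/2,\eta k]$. The projection of $\omega$ onto the row space of $N_j$ has a radially decreasing density. By Anderson's inequality \cite{And}, deleting $z_j$ can only increase the moment of order $-h$. For a standard Gaussian vector $g$ in the subspace containing $\omega$,
\[
\E\|N_j\omega\|^{-h}=\frac{\E\|N_jg\|^{-h}}{\E\|g\|^{-h}}\le\E\Big(\sum_ix_ig_i^2\Big)^{-h/2},
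\]
where, by \eqref{cap}, $\sum_ix_i=1+4\eta$ and $0\le x_i\le(1+4\eta)/k$. The right side is convex in $x$, so it is largest when $k$ of the $x_i$ equal $(1+4\eta)/k$. Since $\E(\chi_k^2)^{-h/2}\le(k-h)^{-h/2}$, it is at most $((1+4\eta)(1-\eta))^{-h/2}\le e^{-\eta h}$. Jensen's inequality and successive conditioning give
\begin{equation}\label{krylov}
\E\prod_{j\le k}\Delta_j^{-h/k}\le\E\prod_{j<k}\Big(\frac{\Delta_{j+1}}{\Delta_j}\Big)^{-h(k-j)/k}\le e^{-\eta h(k-1)/2}.
\end{equation}

\emph{Step 2: the traces of powers have a small joint density.} Now condition on $u_2,\dots,u_d$. Outside an event of probability $e^{-cn}$, every unit vector in the fixed subspace $\operatorname{range}(Q'N)$ has a projection of norm at most $1/2$ on their span. The vector $u_1$ is uniform on the unit sphere of the complement of that span in $E'$. So $(u_1^Tv_j)_{j\le k}$ has density at most $n^{k/2}$. The variables $b_j=u_1^Ty_j$, $j\le k$, then have joint density at most $n^{k/2}/\prod_j\Delta_j$. As power series in $z$,
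\[
\det(I-zNU)=\det(I-zJ)\Big(1-\sum_{j\ge1}b_jz^j\Big).
\]
Taking logarithms shows that $\tr(NU)^j$ equals $\tr J^j+jb_j$ plus a polynomial in $b_1,\dots,b_{j-1}$. Hence the first $k$ traces obey the same density bound. If $\spr(NU)\le1$, all of them lie in $[-d,d]$. The conditional probability of this is at most
\[
\min\Big(1,\ n^{2k}\Big/\prod_j\Delta_j\Big)\le n^{2h}\prod_j\Delta_j^{-h/k}.
\]
Combine this with \eqref{krylov} and $\eta k\ge20\log n$.
\end{proof}

\subsection{The Jacobian at a regular point}
We now use the full hypotheses of Theorem \ref{thm2}. They imply $d\ge n^a$ and $m\le dn^{-a}$. By \eqref{rip} and concentration of the norm, w.o.p.
\begin{equation}\label{rip2}
\|X_i\|^2=(1\pm\eta)p\ \text{ for all }i,\qquad\|X_I\|^2\le4p\ \text{ for }|I|\le p^{2/3}.
\end{equation}
We add \eqref{rip2} to the definition of regularity, and fix a regular $(u,r,X,\ell)$. Put
\[
\varsigma=\frac{\|\phi\|}{\tr W},\qquad\tau_i=\frac{4pq\,\varsigma^2}{n^2r_i^2}\asymp\frac m{(nr_i)^2},
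\]
and let $\tau_{(1)}\ge\tau_{(2)}\ge\cdots$ be the ordered values. By regularity,
\begin{equation}\label{MM}
MM^T=R^{-1}XGX^TR^{-1}\quad\text{for some }G=(1\pm4\eta)\varsigma^2.
\end{equation}

Let $E'=E\cap\ker M$, with dimension $n'\ge n-p-4$. Take $Q'$ and $U$ as in Lemma \ref{lemspr}, with $U$ independent of $O$, and let $N=2MP$. Replacing $P$ by $U^TPU$ preserves the law \eqref{condP}. It leaves $\|QP\|$ and $\tr QP$ unchanged, and it turns $N$ into $NU$.

We also use concentration on the Stiefel manifold \cite[Chapter 5]{Mec}. A nonnegative function of $O$ that is $\lambda$-Lipschitz for $\|\cdot\|_F$ deviates from its $L^2$ norm by more than $x$ with probability at most $Ce^{-cnx^2/\lambda^2}$.

\begin{lem}\label{lemstab}
There is a constant $C_0$ with the following property. If $\eta^{-40}\le j\le d^{2/3}$ and $\sum_{i\ge j}\tau_{(i)}>1+C_0\eta$, then
\[
\Pb_O[\spr N\le1,\ \|QP\|\le\eta]\le e^{-j^{7/4}}+e^{-cn}.
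\]
\end{lem}

\begin{proof}
Let $l=\lfloor\eta j/8\rfloor$ and $k=\lfloor\eta^3j\rfloor$. If $\Pi$ is an orthogonal projection of rank $2l$ in $\R^p$, then fewer than $j$ indices have $\|\Pi X_i\|^2>\eta p$. Otherwise a set $I$ of $j$ such indices would give $\eta pj<\|X_I\Pi\|_F^2\le8pl$, by \eqref{rip2}. Minimizing $\|R^{-1}X(I-\Pi)\|_F^2$ over $\Pi$ and using \eqref{MM}, we get
\[
\|M\|_{[2l]}^2\ge\rho:=(1-C\eta)(1+C_0\eta)\,n^2/(4q).
\]
Restricting $M$ to $E$ is a perturbation of rank at most $4\le l$. By \eqref{cap}, multiplying this restriction on the left by a contraction gives a matrix $M'$ with $\|M'\|_F^2=\rho$ and $\|M'\|^2\le\rho/l$.

A net argument on the unit sphere of $\R^{q-2}$ gives $\E_O\|M'O\|^2\le C(\rho+q\rho/l)/n$. Since $3k+10\le\eta l$ and $l\le q$,
\[
\E_O\|M'O\|^2_{[3k+10]}\ge\frac{q-2}{n-4}\,\rho-(3k+10)\E_O\|M'O\|^2\ge(1-C\eta)\frac{q\rho}n.
\]
By concentration, $\|MO\|_{[3k+10]}^2\ge(1-C\eta)q\rho/n$ outside an event of probability $Ce^{-c\eta^2ql}$.

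Suppose also that $\|QP\|\le\eta$. Then $P(I-Q)P\succeq(1-\eta^2)P$. Moreover $(I-Q)M=M-Q$ and $\|Q\|_F=\sqrt p$. The projections $Q'$ and $I-Q$ differ by rank at most $4$, and $P_1$ has rank $2$. Hence
\[
\|Q'NQ'\|_{[3k]}\ge2(1-\eta)\|MO\|_{[3k+10]}-2\sqrt p\ge\sqrt{(1+4\eta)n}
\]
if $C_0$ is large. Apply Lemma \ref{lemspr} conditionally on $P$. Both $\eta^2k^2$ and $\eta^2ql$ are much larger than $j^{7/4}$.
\end{proof}

For a nonnegative vector $\tau$ and a large constant $C_1$, define
\[
\mathcal D(\tau)^2=\max_{0\le k\le d}\ k!\,(1+C_1\eta)^k\se_k(\tau).
\]

\begin{lem}\label{lemdet}
We have $\Pb_O[\tr QP<(1-\eta)m]\le Ce^{-c\eta^2pq}$ and
\[
\E_O\big[\det(I-N)^2;\ \|QP\|\le\eta,\ \tr QP\ge(1-\eta)m\big]\le n^Ce^{-4(1-\eta)m}\,\mathcal D(\tau)^2.
\]
\end{lem}

\begin{proof}
We have $\tr QP\ge\|QO\|_F^2$, whose mean is at least $(q-2)(p-4)/(n-4)$. The first claim follows by concentration.

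For the second, fix $P$ in the stated event and average over $U$. Write $N$ in blocks for the decomposition $\ker M\oplus\operatorname{range}Q$. Since $QN=2QP$, we have $N_{22}=2QPQ$ and $\|N_{21}\|\le2\eta$. Taking a Schur complement,
\[
\det(I-UN)=\det(I-2QPQ)\det(I-U\tilde N),\qquad\tilde N=N_{11}+N_{12}(I-N_{22})^{-1}N_{21}.
\]
The first factor lies in $[0,e^{-2(1-\eta)m}]$. The singular values of $\tilde N$ are at most $1+\eta$ times those of $N$. Expand the second factor as $\sum_{k\le d}(-1)^k\tr(\wedge^kU\wedge^k\tilde N)$.

Distinct minors of a Haar orthogonal $n'\times n'$ matrix are uncorrelated, as one sees by changing the sign of a row or column. Those of order $k$ have mean square $1/\binom{n'}k$. The space $\wedge^k\ker M$ is an orthogonal sum of at most $16$ invariant copies of spaces $\wedge^{k'}E'$, with $k-4\le k'\le k$. For these, $\binom{n'}{k'}\ge n^{-4}\binom{n'}k$. The Cauchy--Schwarz inequality therefore gives
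\[
\E_U\det(I-U\tilde N)^2\le n^C\sum_{k\le d}\frac{\se_k(\tilde N\tilde N^T)}{\binom{n'}k}\le n^C\sum_{k\le d}k!\Big(\frac{4(1+C\eta)}n\Big)^k\se_k(MPM^T).
\]

Now drop the restriction on $P$ and average over $O$. By \eqref{condP} and invariance, the nonzero eigenvalues of $\E_O\wedge^kP$ are among $\binom{q-2}{k-i}/\binom{n-4}{k-i}$, $i=0,1,2$. They are at most $n^2(q/n)^k$, so
\[
\E_O\,\se_k(MPM^T)\le n^2(q/n)^k\se_k(MM^T).
\]
By Hadamard's inequality, $\se_k(MM^T)$ is at most $\se_k$ of the diagonal of $MM^T$. By \eqref{rip2} and \eqref{MM}, $(4q/n^2)(MM^T)_{ii}\le(1+C\eta)\tau_i$.
\end{proof}

After taking a square root, the exponential factor in Lemma \ref{lemdet} cancels the one in Lemma \ref{lemplant} up to $e^{o(m)}$.

\subsection{Completion of the proof}
Let $\mathcal N$ be the number of regular stable fixed points with $\|QP\|\le\eta$. By Lemma \ref{lemreg}, it suffices to prove $\E\mathcal N\le e^{-cm}$. By \eqref{KR}, $\E\mathcal N=\int h\,d\mu$, where $h=0$ off the regular set, and on it
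\[
h=\E_O\big[|\det(I-N)|;\ \spr N\le1,\ \|QP\|\le\eta\big].
\]
On the event $\spr N\le1$ we have $|\det(I-N)|\le2^d$.

Let $j\ge0$ be minimal with $\sum_{i>j}\tau_{(i)}\le1+C_0\eta$. Let $I$ index the $j$ largest $\tau_i$. If $j>d^{2/3}$, then Lemma \ref{lemstab} at $\lfloor d^{2/3}\rfloor$ gives $h\le e^{-d}$. Otherwise put
\[
\pi_j=1\ \text{ for }j<\eta^{-40},\qquad\pi_j=(e^{-j^{7/4}}+e^{-cn})^{1/2}\ \text{ for }j\ge\eta^{-40}.
\]
Lemmas \ref{lemstab} and \ref{lemdet} and the Cauchy--Schwarz inequality give
\[
h\le e^{-d}+n^Ce^{-2(1-\eta)m}\,\pi_j\,\mathcal D(\tau).
\]

Separating the indices in $I$, we have $\mathcal D(\tau)\le\mathcal D(\tau_{I^c})\prod_{i\in I}(1+2n\tau_i)^{1/2}$. To bound $\mathcal D(\tau_{I^c})$, put $k_1=m\log^3n$. For $k\le k_1$, use $k!\,\se_k(\tau_{I^c})\le(\sum_{i\notin I}\tau_i)^k$. For $k>k_1$, use $\se_k(\tau_{I^c})\le(4k)^{-k}\prod_{i\notin I}(1+4k\tau_i)$.

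Let $s$ be related to $r$ as in Lemma \ref{lemplant}, and put $y_i=m/(ns_i)^2\asymp\tau_i$. Since $\sum_{i\notin I}\tau_i\le2$, we obtain $\mathcal D(\tau_{I^c})\le F_I(s)$, where
\[
F_I(s)=e^{C\eta k_1}\,\one\Big\{\sum_{i\notin I}y_i\le C\Big\}+\sum_{k_1<k\le d}2^{-k/2}\prod_{i\notin I}\big(1+Ck\min(1,y_i)\big)^{1/2}.
\]
Also $(1+2n\tau_i)^{1/2}\le1+|s_i|^{-1}$. So Lemma \ref{lemplant} applies with
\begin{align*}
h^*(s)={}&e^{-d}+2^d\,\one\{\min_i|s_i|<e^{-n}\}\\
&+n^Ce^{-2(1-\eta)m}\sum_{|I|\le d^{2/3}}\pi_{|I|}\,F_I(s)\prod_{i\in I}(1+|s_i|^{-1})\one\{|s_i|\ge e^{-n}\}.
\end{align*}

Now let $s=\xi+tg'$ with $t\le1$. Its entries are independent, with densities at most $C/\sigma_i$, and $\sum_i\sigma_i^{-1}\le Cn$. By \eqref{zeta}, at least $n/2$ of the densities exceed $c$ on $[-1,1]$. The second term of $h^*$ thus has mean at most $e^{-d}$, and each factor with $i\in I$ has mean at most $n^2$. We claim that
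\begin{equation}\label{hole}
\E F_I(s)\le e^{-cm}\qquad\text{for }|I|\le d^{2/3}.
\end{equation}

For a small constant $b>0$, count the indices $i\notin I$ with $|s_i|\le bm/n$. This count has mean at least $cbm$. Each such index has $y_i\ge1/(b^2m)$, so the condition $\sum_{i\notin I}y_i\le C$ forces the count to be at most $Cb^2m$. For small $b$, this is less than half the mean, and by Chernoff's bound it has probability at most $e^{-cm}$. Since $\eta k_1=o(m)$, this handles the first term of $F_I$.

For the other terms, put $z=C\sqrt{km}/n$. Then
\[
\E\big(1+Ck\min(1,y_i)\big)^{1/2}-1\le\frac C{\sigma_i}\int_0^\infty\min\Big(\sqrt k,\frac zx,\frac{z^2}{x^2}\Big)dx\le\frac{Cz\log n}{\sigma_i}.
\]
The $k$th term thus has mean at most $2^{-k/2}\exp(C\sqrt{km}\log n)$, which is at most $e^{-k/4}$ for $k>k_1$. This proves \eqref{hole}.

There are at most $n^j$ sets of size $j$, and $\sum_{j\le d^{2/3}}n^{3j}\pi_j\le\exp(C\log^{161}n)=e^{o(m)}$. Lemma \ref{lemplant} now gives
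\[
\E\mathcal N\le n^Ce^{2m(1+C\eta)}\big(2e^{-d}+e^{-2m-cm+o(m)}\big)\le e^{-c'm},
\]
because $m=o(d)$. This proves Theorem \ref{thm2}.

\section{Proof of Theorem \ref{thm3}}\label{secC}
Take $\Sigma_X=I$, $\Sigma_Z=I$ and $\delta=1/10$. By \eqref{KR} and Lemma \ref{lemplant}, the expected number of regular stable fixed points with $\min_i|r_i|<n^{-C_2}$ is at most $2^dn^{C-C_2}$. Here regularity does not include \eqref{rip2}. Choose $C_2\ge2$ so that this is at most $1/n$. By Lemma \ref{lemreg}, we need only exclude stable fixed points with all $|r_i|\ge n^{-C_2}$.

Regard $\sA$ as a function of $\beta^*$ that ignores the intercept. Let $\mathcal B$ be the convex set of $\beta^*$ allowed by $\Theta_K$. W.o.p., the following hold for the full sample and for every sample with one observation removed:
\begin{itemize}
\item all $\|X_i\|$, $\|Z_i\|$, $|\xi_i|$ and $\sigma_i^{\pm1}$ are at most $n^{o(1)}$;
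\item the Gram matrices of $X$ and $Z^*$ are $n(I+o(1))$;
\item the first two derivatives of $\sA$ are at most $n^{-1/2+o(1)}$ on $\mathcal B$.
\end{itemize}
For the last item, each derivative is a linear form in $\xi$ with coefficients $O_\prec(1/n)$, and a net of polynomial size gives uniformity. We work on this event, and $\prec$ now hides a factor $n^{o(1)}$.

\emph{An event of probability at least $cn^{-3/2}$.} Let hats refer to the first $n-1$ observations. Let $(\hat\alpha,\hat\beta^*)$ be the limit of their iteration from least squares, and let $\hat G=\sum_{i<n}Z_i^*Z_i^{*T}$. Put
\[
\varkappa=-X_n^T\hat\sA'(\hat\beta^*)\hat G^{-1}Z_n^*,\qquad\omega=Y_n-X_n^T\hat\alpha,\qquad\chi=\frac{\omega-\varkappa Z_n^{*T}\hat\beta^*}{2\varkappa}+\log|2\varkappa|.
\]
By Theorem \ref{thm1} and \eqref{Slimit}, with probability tending to one the limit exists and
\begin{equation}\label{loo1}
\|\hat\alpha-\alpha_0\|+\|\hat\beta-\beta_0\|\le n^{-c},\qquad S(\hat r)\le n^{1+\delta}.
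\end{equation}
The bound on the second derivative lets us replace $\hat\beta$ by $\beta_0$ in $\varkappa$, with error $o(n^{-3/2})$. By the central limit theorem, $n^{3/2}\varkappa$ converges in law, jointly with $(X_n,Z_n)$, to $X_n^T\mathcal GZ_n$. Here $\mathcal G$ is an independent nondegenerate Gaussian matrix. So, with probability bounded away from zero, \eqref{loo1} holds together with
\begin{equation}\label{loo2}
\|X_n\|,\|Z_n\|\le1,\qquad c\le n^{3/2}|\varkappa|\le C.
\end{equation}
These conditions do not involve $\epsilon_n$.

Let $\mathcal F_n$ be the event that \eqref{loo1} and \eqref{loo2} hold, $|\chi|\le1/2$ and $|\omega|\ge n^{-2}$. The condition on $\chi$ confines $\omega$ to an interval of length $2|\varkappa|$, on which $|\omega|\prec n^{-3/2}$. Hence $\Pb[\mathcal F_n]\ge cn^{-3/2}$. Define $\mathcal F_i$ in the same way for each observation $i$.

\emph{Localization.} Assume $\mathcal F_n$. Suppose that $(\alpha,\beta^*)$ has $\beta^*\in\mathcal B$, residuals with $n^{-C_2}\le|r_i|\le n$, and
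\begin{equation}\label{approx}
\Big\|\sum_{i<n}e^{-Z_i^T\beta}r_iX_i\Big\|\prec|r_n|+n^{-3/2},\qquad\Big\|\sum_{i<n}Z_i^*(\log r_i^2-Z_i^{*T}\beta^*)\Big\|\prec1.
\end{equation}
Put $d_\alpha=\|\alpha-\hat\alpha\|$ and $d_\beta=\|\beta^*-\hat\beta^*\|$. Since $|\log r_i^2-\log\hat r_i^2|\le C(\log n)|r_i-\hat r_i|/|\hat r_i|$, we have
\begin{equation}\label{rest}
\sum_{i<n}|\log r_i^2-\log\hat r_i^2|\prec n^{1+\delta}d_\alpha.
\end{equation}
So \eqref{approx} gives $d_\beta\prec n^{-1}+n^\delta d_\alpha$ and $d_\alpha\prec n^{-1/2}d_\beta+(d_\alpha+n^{-3/2})/n$. It follows that
\begin{equation}\label{loc}
d_\alpha\prec n^{-3/2},\qquad d_\beta\prec n^{-1},\qquad|r_i|\ge|\hat r_i|/2\ge n^{-1-\delta}/2\quad(i<n).
\end{equation}

On $\mathcal F_1\cap\mathcal F_n$, the limit computed without the first observation would satisfy \eqref{approx} and have $|r_1|\prec n^{-3/2}$. This contradicts \eqref{loc}. So the events $\mathcal F_i$ are disjoint on our w.o.p.\ event, and their union has probability at least $cn^{-1/2}$.

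\emph{Instability.} On $\mathcal F_n$, every fixed point of the full sample under consideration satisfies \eqref{approx}. Expand its two normal equations using \eqref{rest} and \eqref{loc}:
\begin{align*}
\beta^*-\hat\beta^*&=\hat G^{-1}Z_n^*(\log r_n^2-Z_n^{*T}\hat\beta^*)+O_\prec(n^{-3/2+\delta}),\\
\alpha-\hat\alpha&=\hat\sA'(\hat\beta^*)(\beta^*-\hat\beta^*)+O_\prec(n^{-5/2}).
\end{align*}
Since $r_n=\omega-X_n^T(\alpha-\hat\alpha)$, the number $x=r_n/(2\varkappa)$ satisfies $x-\log|x|=\chi+o(1)$. With $|\chi|\le1/2$, this forces $c\le|x|\le0.9$. Finally,
\begin{align*}
\Phi'(\alpha)&=-2\sA'(\beta^*)(Z^{*T}Z^*)^{-1}\sum_i\frac{Z_i^*X_i^T}{r_i}\\
&=-\frac2{r_n}\hat\sA'(\hat\beta^*)\hat G^{-1}Z_n^*X_n^T+O_\prec(n^{-1/2+\delta}).
\end{align*}
The leading term has rank one, norm $O_\prec(1)$ and trace $1/x$. So $\tr\Phi'(\alpha)^k=x^{-k}+o(1)$ for each fixed $k$. This exceeds $p$ for a large even $k$, and the fixed point is unstable. This proves the first assertion. The second follows from Lemma \ref{lemavoid} and Theorem \ref{thm1}.

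\section{Proof of Theorem \ref{thm4}}\label{secD}
In this appendix, $\prec$ requires only probability tending to one. Normalize as in Appendix \ref{secB}; the bound \eqref{init} does not need $\Psi_n$ to be diagonal. Put $\Delta=L(r^{(0)})-L(\xi)$. Each $r_i^{(0)}$ is affine in $\xi_i$ with slope $1-o(1)$, so \eqref{Sbound} gives $S(r^{(0)})+S(\xi)\prec n$. By \eqref{loglip} and \eqref{init},
\[
\|\Delta\|_\infty\prec1,\qquad\|\Delta\|_1\prec\sqrt{np},\qquad\max_i|\xi_i\Delta_i|\prec\sqrt{p/n}.
\]
For the last bound, distinguish whether or not $|\xi_i|\ge2|r_i^{(0)}-\xi_i|$.

Write $P=P_\zeta+\tilde P$, where $P_\zeta$ projects onto the centred $\zeta$. Then $P_\zeta L(r^{(0)})-\ell_0=P_\zeta(L(\epsilon)+\Delta)$ is the centred $\zeta$ times a coefficient $O_\prec(\sqrt{p/n})$. Given $(X,\xi,\zeta)$, the projection $\tilde P$ is uniform of rank $q-1$ in $\{\one,\zeta\}^\perp$. Let $y$ be the component of $L(r^{(0)})$ in that space. By rotation invariance,
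\[
\tilde Py=\vartheta y+\sqrt{\vartheta(1-\vartheta)}\,\|y\|\,g_\perp/\|g_\perp\|,\qquad\vartheta\prec q/n.
\]
Here $g$ is a standard Gaussian vector independent of $(X,\xi,\zeta)$, and $g_\perp$ is its component orthogonal to $\one$, $\zeta$ and $y$. Collecting terms,
\[
\ell^{(0)}=\ell_0+b_0\one+b_1\zeta+b_2g+b_3\big(L(\epsilon)+\Delta\big),\qquad\max_j|b_j|\prec\sqrt\nu.
\]
So $\|\ell^{(0)}-\ell_0\|_\infty\prec\sqrt\nu$. With \eqref{init}, this proves the first claim.

Let $W$ and $W_0$ be the weight matrices of $\ell^{(0)}$ and $\ell_0$. Let $W_b$ be obtained from $W$ by deleting the term $b_3\Delta$. Then $\|(W-W_b)\xi\|\prec\sqrt{\nu p}$, and $\|X\|\prec\sqrt n$. For nonrandom $b$ of size $O_\prec(\sqrt\nu)$, the vector $(W_b-W_0)\xi$ is independent of $X$ and has norm $O_\prec(\sqrt{n\nu})$. Gaussian concentration and a net in the four coefficients now give
\[
\|X^T(W-W_0)\xi\|\prec\sqrt{np\nu}.
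\]
Also $\|X^TW_0\xi\|\prec\sqrt{np}$ and $\|(X^TWX)^{-1}-(X^TW_0X)^{-1}\|\prec\sqrt\nu/n$. Substituting these bounds into
\[
\tilde\alpha^{(1)}-\sA(\beta_0)=(X^TWX)^{-1}X^TW\xi-(X^TW_0X)^{-1}X^TW_0\xi
\]
proves the second claim.

\end{document}
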